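# The Price of Robustness to Locally Spurious Variables in Fine-Grained Causal Dynamics Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained causal dynamics models let the parents of a variable depend on the context, with the aim of predicting well when locally spurious variables are corrupted. We determine how much of this robustness training accuracy can guarantee. Suppose that the training variables are independent with a known law, and that there are at most $K$ sparse contexts. In each, $k$ variables determine both membership and the transition. Robustness is evaluated inside these contexts, and the dynamics elsewhere is arbitrary. For small excess log-loss $\varepsilon$ and a fixed tolerance, the optimal worst-case robust error is $\sqrt{\Lambda\varepsilon}$ up to a factor $O(\sqrt k)$ in either direction, where

$$\Lambda=\sum_{a=0}^k\binom ka\min\Big\{K,\binom{k+a}a\Big\}.$$

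This constant equals $2^k$ for one context and saturates at the central Delannoy number, roughly $(3+2\sqrt2)^k$. A global causal graph, by contrast, allows error $O(k\varepsilon)$. The lower bound extends to every learner, and the upper bound is independent of the dimension. We also construct systems with a single sparse context, covering most states, on which every learner stays near chance until it has seen $\exp(\Omega(\sqrt k))$ transitions.

## 1 Introduction

Model-based reinforcement learning relies on dynamics models that remain accurate away from the training data. Causal dynamics models pursue this by predicting each variable from its parents. Hwang et al. (2024) refined the idea in Fine-Grained Causal Dynamics Learning (FCDL), which quantizes the state-action space and learns a graph for each cell. They prove identifiability for exact maximizers of a population score, and they report improved performance when *locally spurious* variables are corrupted. Their evidence for robustness is experimental. We ask for the strongest guarantee that could support it.

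The difficulty is that a model must recognize the context from an input that is already corrupted. Consider a conveyor with a jam sensor that stops it and an override that runs it. Each fires independently with probability $\delta$. One of them takes priority, and when it fires the other is locally spurious. The training data reveal which one only when both fire, with probability $\delta^2$. A corruption can make both fire with probability $\delta$. Thus a tiny uncertainty about the dynamics can cause a much larger test error.

We find the worst possible amplification, for independent training variables and tests inside the sparse contexts.

- **Lower bound.** With $K$ contexts and $k$ locally relevant variables, a sufficiently small training error $\varepsilon$ can leave robust error $\Omega(\sqrt{\Lambda\varepsilon/k})$. The corresponding sample bound holds for every learner (Thm. 1).
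- **Upper bound.** Given the training law, any model with error $\varepsilon$ can be converted into one with robust error $O(\sqrt{k\Lambda\varepsilon})$, without knowing the contexts or graphs (Thm. 2).
- **Constant errors.** Doing appreciably better than chance can require $\exp(\Omega(\sqrt k))$ samples with one sparse context (Thm. 3). It can require $\Omega(2^k)$ samples when every state lies in a sparse context (Thm. 4).

## 2 Preliminaries

We fix the setting and then place it among earlier results.

### 2.1 Background

**Factored dynamics.** Let $X=(X_1,\dots,X_d)$ collect the state and action variables. Transitions in a factored Markov decision process are modeled one variable at a time, so we consider a single next-state variable $Y$. All variables take values in standard Borel spaces. A *model* $F$ measurably assigns to each $x$ a density $F(x)$ for $Y$, with respect to a fixed $\sigma$-finite measure. The true transition is denoted by $f$, and $\rho$ denotes total variation distance.

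**Assumptions and notations.** Training inputs follow a known product distribution $P$. This is a favorable case, since the inputs have no spurious correlations. A *learner* maps $n$ independent pairs $(X,Y)$ to a model, possibly at random. We make no faithfulness assumption, and we do not claim that our examples satisfy one.

**Training error.** The training error of $F$ is its excess log-loss,

$$\mathcal L(F)=\mathbb E_{X\sim P}\,\mathrm{KL}\big(f(X)\,\|\,F(X)\big).$$

The likelihood term of the FCDL score is a constant minus the sum of these errors over the next-state variables.

### 2.2 Related Work

**Fine-grained causal dynamics.** Context-specific independence goes back to Boutilier et al. (1996). Local graphs have been inferred per sample (Pitis et al., 2020; Hwang et al., 2023) and per code (Hwang et al., 2024; Zhao et al., 2025). The last two works study identifiability. The closest generalization guarantee is that of Pitis et al. (2022), who bound the sample complexity of tabular models whose local structure is *known*. Our bounds concern unknown structure.

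**Sparsity and robustness.** Aaronson et al. (2026) show that globally sparse hypotheses transfer when training and test distributions agree on the features used by the truth and by the hypothesis. Here the protected variables depend on the state and only on the truth. Robust learning is known to need extra data under norm-bounded perturbations (Schmidt et al., 2018; Gourdeau et al., 2019), and unknown perturbation sets are studied by Montasser et al. (2021). We know of no earlier rate for perturbations defined by unknown local causal graphs.

**Techniques.** Our upper bound discards a small mass of partial states to remove all conflicts, in the spirit of the removal lemma of Friedgut and Regev (2018). Its random coloring follows probabilistic proofs of the set-pair inequality of Bollobás (1965) and color-coding (Alon et al., 1995). The examples use the vulnerability of majority to coalitions of square-root size (Ben-Or and Linial, 1985) and coalescing random maps (Propp and Wilson, 1996). The reductions to testing follow Le Cam's method.

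## 3 The Price of Fine-Grained Robustness

Sec. 3.1 defines robust error, and Sec. 3.2 gives the lower bound. Sec. 3.3 constructs a model that nearly attains it, which Sec. 3.4 analyzes. The proofs are in Appendix A.

### 3.1 Preliminary

**Definition 1 (System).** A *$(k,K)$-system* consists of a transition $f$, at most $K$ disjoint measurable *contexts* $\mathcal D_z$, and sets $T_z\subseteq[d]$ with $|T_z|\le k$, such that

$$x\in\mathcal D_z,\quad x'_{T_z}=x_{T_z}\quad\Longrightarrow\quad x'\in\mathcal D_z,\quad f(x')=f(x).$$

We write $\mathcal D=\bigcup_z\mathcal D_z$. The transition is unrestricted outside $\mathcal D$. The value $K=\infty$ allows any finite number of contexts.

The set $T_z$ includes the variables that decide the context, which a local parent set in FCDL may omit. A variable whose corruption changes the context is not harmless. In both FCDL benchmarks, the deciding variables are one or two colors.

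**Definition 2 (Robust error).** A *corruption* is a possibly random map $X\mapsto\tilde X$ that preserves $X_{T_z}$ whenever $X\in\mathcal D_z$. The robust error of a model $g$ at tolerance $\tau$ is

$$\mathcal R_\tau(g)=\sup_{\text{corruptions}}\Pr\big[X\in\mathcal D,\ \rho(g(\tilde X),f(\tilde X))\ge\tau\big].$$

This follows the FCDL experiments, where training includes dense and sparse contexts and testing takes place in the sparse one. Corrupted values may lie outside the training support.

For comparison, a global graph corresponds to one context equal to the whole space. A standard influence argument then gives a linear bound.

**Proposition 1 (Global graphs).** From $F$, $P$ and $\varepsilon$ one can construct a model $g$ with the following property. If $f$ depends only on an unknown set of at most $k$ variables, the context is the whole space, and $\mathcal L(F)\le\varepsilon$, then $\mathcal R_\tau(g)\le(16k+4)\varepsilon/\tau^2$.

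### 3.2 Lower Bound for Every Learner

Define

$$\Lambda(k,K)=\sum_{a=0}^k w_a(k),\qquad w_a(k)=\binom ka\min\Big\{K,\binom{k+a}a\Big\}.$$

**Theorem 1 (Lower bound).** Let $k\ge2$, $1\le K\le\infty$, $0<\tau\le1/4$ and $0<\varepsilon\le\tau^2(16k)^{-2k}$. There are a product distribution on at most $2k$ finite-valued variables and a family of at most $4^k$ $(k,K)$-systems with binary $Y$ such that the following hold.

(i) One model $F_0$ has $\mathcal L(F_0)\le\varepsilon$ on every system in the family. Yet every model $g$ satisfies, on some system in the family,

$$\mathcal R_\tau(g)\ge\frac1{21\tau}\sqrt{\frac{\Lambda(k,K)\,\varepsilon}{k}}.$$

(ii) If $\varepsilon=1/(8n)$, every learner with $n$ samples satisfies, on some system in the family,

$$\mathbb E\,\mathcal R_\tau(g)\ge\frac1{120\tau}\sqrt{\frac{\Lambda(k,K)}{kn}}.$$

The construction generalizes the conveyor. Two opposing rules inspect overlapping sets of signals, and they fire together only when these sets are aligned in one particular way. The alignment is rare in training, but a corruption can always produce it. Part (ii) applies to FCDL with any codebook, penalty and architecture.

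### 3.3 Robust Prediction with Trusted Views

Fix a model $F$, a radius $t>0$ and a level $0<\eta\le1/2$. We select partial states on which $F$ is nearly constant and whose predictions cannot conflict. Append $k$ constant dummy variables, so that every $T_z$ can be enlarged to size exactly $k$.

**Views and labels.** A *view* $v$ is an assignment to a set of variables, called its domain. Two views are *compatible* if they agree on the intersection of their domains. Let $X^v$ be $X\sim P$ with the domain of $v$ overwritten by $v$. For a density $y$, put

$$e(v,y)=\Pr[\rho(F(X^v),y)\ge t].$$

We call $y$ an *$\eta$-label* of $v$ if $e(v,y)<\eta$, and we call $v$ *stable* if it has one. Any two $\eta$-labels of a view are at distance less than $2t$.

The $\eta$-labels of $v$ form an open set. We let $c(v)$ be the first one in a fixed dense sequence of densities, which is a measurable choice.

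**Flags.** Let $U\subseteq W\subseteq[d]$ and fix an assignment $u$ to $U$. Let $\mathcal A$ be the set of assignments $\alpha$ to $W\setminus U$ for which $(u,\alpha)$ is stable, and abbreviate $c(u,\alpha)$ to $c(\alpha)$. Define the set of *outliers*

$$\mathcal O=\Big\{\alpha\in\mathcal A:\ \Pr_{\alpha'}\big[\alpha'\in\mathcal A,\ \rho(c(\alpha),c(\alpha'))\ge4t\big]>3\eta\Big\}.$$

The view $(u,\alpha)$ is *$U$-flagged* if $\alpha\in\mathcal A$ and $P(\mathcal A)\le8\eta$, or if $\alpha\in\mathcal O$ and $P(\mathcal O)\le8\eta$. Since $\mathcal O\subseteq\mathcal A$,

$$\Pr[X_W\text{ is }U\text{-flagged}]\le8\eta.\tag{1}$$

**Trusted views.** Let $v$ have domain $T$ of size $k$. It is *trusted* if it has an $(\eta/4)$-label and passes the following test for every $a\in\{1,\dots,k\}$. We denote its first $(\eta/4)$-label by $y(v)$.

- *Direct test, used if $K\le\binom{k+a}a$.* The view $v$ is not $U$-flagged for any $U\subseteq T$ of size $k-a$.
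- *Coloring test, used otherwise.* Independently of $X$ and of each other, give the variables colors $0,1,2$ with probabilities $\frac{k-a}{k+a},\frac a{k+a},\frac a{k+a}$. Let $U$ be the variables of color $0$, and let $W_i$ be those of color $0$ or $i$. With the convention $0^0=1$, we require

$$\varphi_a(v):=\Pr[X^v_{W_1}\text{ is }U\text{-flagged}]<\frac{\pi_a}4,\qquad \pi_a:=\Big(\frac{k-a}{k+a}\Big)^{k-a}\Big(\frac a{k+a}\Big)^{2a}.$$

**Prediction.** Order the sets of size $k$ arbitrarily. Let $g(x)=y(v)$ for the first trusted view $v$ that agrees with $x$. If there is none, let $g(x)=F(x)$.

### 3.4 Theoretical Analysis and Discussions

Compatible trusted views have close labels, and the view of the true local parents is usually trusted. A corruption cannot remove that view, so it cannot move the prediction far.

**Theorem 2 (Upper bound).** Let $k\ge1$, $1\le K\le\infty$ and $\tau,\varepsilon>0$. For any $F$ and product distribution $P$, construct $g$ as above, with suitable $t,\eta$ depending only on $k,K,\tau,\varepsilon$. Then, simultaneously for all $(k,K)$-systems with $\mathcal L(F)\le\varepsilon$,

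$$\mathcal R_\tau(g)\le\frac{450}\tau\sqrt{k\,\Lambda(k,K)\,\varepsilon}.$$

**Corollary 1 (Learning).** Suppose that the truth belongs to a known family of $M$ $(k,K)$-systems. Applying the construction to a maximum likelihood model gives

$$\mathbb E\,\mathcal R_\tau(g)\le\frac{900}\tau\sqrt{\frac{k\,\Lambda(k,K)\log(eM)}n}.$$

In the range of Thm. 1, the bounds in terms of $\varepsilon$ differ by a factor $O(k)$. For families of size at most $4^k$, the bounds in terms of $n$ differ by $O(k^{3/2})$.

**Discussion on the number of contexts.** Omitting polynomial factors in $k$, and for fixed $\tau$, the results give the following picture.

| Structure of the true system | Best guarantee for small $\varepsilon$ |
|---|---|
| Global graph | $O(\varepsilon)$ |
| One sparse context | $\sqrt{2^k\varepsilon}$ |
| $K\le\binom{k+\lceil k/2\rceil}{\lceil k/2\rceil}\approx2.6^k$ contexts | $\sqrt{K2^k\varepsilon}$ |
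| Arbitrarily many contexts | $(1+\sqrt2)^k\sqrt\varepsilon$ |

In the third row, the terms with $a\ge k/2$ show that $K2^{k-1}\le\Lambda\le K2^k$. In the last row, $\Lambda=\sum_a\binom ka\binom{k+a}a$ is the central Delannoy number, of order $(3+2\sqrt2)^k/\sqrt k$.

**Relationship to past approaches.** Here $K$ counts the contexts of the true system. A small codebook expresses the prior that there are few of them, whereas sample-specific methods impose no such bound. The table quantifies the value of that prior. It can relax the required training error by a factor of about $2.91^k$, but it cannot recover the linear rate of global graphs.

## 4 Examples with Constant Error

The contexts in Thm. 1 are rare. We now ask two further questions. (1) Can robustness be expensive when one sparse context covers most states? (2) Can it be expensive when every state lies in a sparse context? The proofs are in Appendix B.

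### 4.1 Environments

**Vote.** Fix $0<\gamma<1/4$ and let $m=\lceil\sqrt k/\gamma\rceil$. There are $k+m$ uniform variables in $\{-1,+1\}$. For an unknown set $T$ of size $k$, let $R=\sum_{i\in T}X_i$. In the context $\mathcal D=\{|R|\ge\gamma\sqrt k\}$ the output is $Y=\operatorname{sign}R$. Elsewhere it is the majority of all variables, with ties resolved as $+1$. Each $T$ gives a $(k,1)$-system.

**Relay.** There are $2k$ uniform bits $X_{i,b}$, with $i\in[k]$ and $b\in\{0,1\}$. A token starts in an unknown lane $b_0$ and moves by $b_i=X_{i,b_{i-1}}$. The output is $Y=b_k$. Each value of $(b_1,\dots,b_{k-1})$ is a context, whose relevant variables are the $k$ bits read. This gives two $(k,2^{k-1})$-systems whose contexts cover the space.

### 4.2 Results

**Theorem 3 (One frequent context).** In Vote, for all sufficiently large $k$, we have $P(\mathcal D)\ge1-\gamma$. The overall majority mispredicts $Y$ on training inputs with probability at most $2\exp(-\gamma^3\sqrt k/4)$. Nevertheless, every learner with $n\le\frac\gamma2\exp(\gamma^3\sqrt k/4)$ samples has

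$$\mathbb E\,\mathcal R_{1/2}(g)\ge\tfrac12-2\gamma$$

for some $T$. This holds for a corruption whose values are independent of the state and which preserves the marginal law of every variable.

**Theorem 4 (Fully sparse systems).** (i) Every learner with $n$ samples has $\mathbb E\,\mathcal R_{1/2}(g)\ge\frac12(1-n2^{-k})$ on one of the two Relay systems, although their outputs differ with probability only $2^{-k}$.

(ii) If $P$ is uniform on bits, then from any $F$ one can construct $g$ such that every $(k,\infty)$-system satisfies

$$\mathcal R_\tau(g)\le2^{k+1}\Pr[\rho(F(X),f(X))\ge\tau/2].$$

Taking $F$ to be one Relay transition and $n=0$ in (i) shows that the factor $2^{k+1}$ is optimal within a factor of four.

## 5 Discussions and Future Works

**Moderate errors.** The constant $\Lambda$ is shown to be sharp only for small $\varepsilon$, and the examples attaining it have a dense remainder outside $\mathcal D$. For one context and constant robust error, our bounds place the cost between $\exp(\Omega(\sqrt k))$ and $\exp(O(k))$. We leave this gap open.

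**Dense states and computation.** Thm. 2 makes no claim about $g$ outside $\mathcal D$. Its construction searches over all sets of $k$ variables and uses exact probabilities under $P$, so it is not an efficient algorithm.

**Correlated inputs.** If the training law lies between $P/\kappa$ and $\kappa P$ for a known product law $P$, a change of measure gives Thm. 2 with an extra factor $\kappa^{3/2}$. Some condition on the training law is needed, because a parent cannot be distinguished from an exact copy of it.

## 6 Conclusion

We determined, up to polynomial factors in $k$, how small training error under independent inputs controls robustness within sparse contexts. One unknown context changes the rate from $k\varepsilon$ to roughly $\sqrt{2^k\varepsilon}$. Further contexts increase the cost until it saturates at $(1+\sqrt2)^k\sqrt\varepsilon$. A substantially stronger guarantee for FCDL, or for any other learner, requires additional assumptions or different data.

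## A Appendix for the Theoretical Analysis

We use Pinsker's inequality $2\rho^2\le\mathrm{KL}$ and the standard bounds $\rho(p,q)^2\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

### A.1 Proof of Prop. 1

Regard $\phi=\sqrt F$ and $\psi=\sqrt f$ as square-integrable functions of the input and output, so that $\|\phi-\psi\|^2\le\varepsilon$. Let $T$ be the unknown set, let $E_i$ average over $X_i$, and put

$$I=\{i:\|\phi-E_i\phi\|^2>\varepsilon\}.$$

For $i\notin T$ we have $\phi-E_i\phi=(1-E_i)(\phi-\psi)$, so $I\subseteq T$. For $i\notin I$, the triangle inequality gives $\|\psi-E_i\psi\|^2\le4\varepsilon$.

Let $\Pi$ average over all variables outside $I$. Orthogonality and the Efron–Stein inequality give

$$\|\psi-\Pi\phi\|^2=\|\psi-\Pi\psi\|^2+\|\Pi(\psi-\phi)\|^2\le\sum_{i\in T\setminus I}\|\psi-E_i\psi\|^2+\varepsilon\le(4k+1)\varepsilon.$$

Define $\sqrt{g(x)}$ by scaling $\Pi\phi(x)$ to unit norm. This at most doubles its distance from the unit vector $\psi(x)$, so $\mathbb E\rho(g,f)^2\le(16k+4)\varepsilon$. Both $g$ and $f$ depend only on $X_T$ and are unaffected by corruption. Markov's inequality finishes the proof. ∎

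### A.2 Proof of Thm. 1

**Lemma 1.** For $k\ge2$, some $a\in\{1,\dots,k-1\}$ satisfies $w_a(k-1)\ge\Lambda(k,K)/(9(k+1))$.

*Proof.* If $a\le k/2$, then

$$\frac{w_a(k)}{w_a(k-1)}\le\frac k{k-a}\cdot\frac{k+a}k\le3.$$

If $a>k/2$, then

$$\frac{w_a(k)}{w_{a-1}(k-1)}\le\frac ka\cdot\frac{(k+a)^2}{ka}\le2\cdot\frac92=9.$$

Thus $\Lambda(k,K)\le9(k+1)\max_a w_a(k-1)$. Since $w_0=1\le w_1$, the maximum is attained at some $a\ge1$. ∎

*Proof of Thm. 1.* Take $a$ from Lemma 1 and put

$$s=k-1,\qquad B=\binom{s+a}a,\qquad b=\binom sa,\qquad L=\min\{K,B\}.$$

Then $Lb=w_a(k-1)\ge2\Lambda(k,K)/(27k)$.

**Variables.** There are $s+a$ *signals*, each equal to $+1$, $-1$ and $0$ with probabilities $q$, $q$ and $1-2q$. Here $0<q\le1/(4k)$ is chosen below. There are also two *selectors* $C_+,C_-$, uniform on $\mathbb Z_B$. Enumerate the sets of $s$ signals as $(S_z)_{z\in\mathbb Z_B}$.

For a sign $\sigma$, let $A_\sigma$ be the event that exactly $a$ signals in $S_{C_\sigma}$ equal $\sigma$ and the other $s-a$ equal zero. Let $\Delta=A_+\cap A_-$.

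Every assignment to $C_\sigma$ and the signals in $S_{C_\sigma}$ that satisfies $A_\sigma$ has exactly one completion in $\Delta$. Indeed, $A_{-\sigma}$ needs $a$ signals equal to $-\sigma$, and these must be the $a$ signals outside $S_{C_\sigma}$. The set $S_{C_{-\sigma}}$ must avoid the $a$ signals equal to $\sigma$, so it is their complement. These choices do satisfy $A_{-\sigma}$. The completion has conditional probability $q^a/B$.

**Systems.** Define the reference model

$$F_0=\mathrm{Ber}\big(\tfrac12+\tau(\mathbf 1_{A_+}-\mathbf 1_{A_-})\big).$$

For each sign $\sigma$ and each $j\in\mathbb Z_B$, system $(\sigma,j)$ has the $L$ contexts

$$\mathcal D_z=A_\sigma\cap\{C_\sigma=z\},\qquad z\in\{j,\dots,j+L-1\}.$$

The set $T_z$ consists of $C_\sigma$ and the signals in $S_z$, so it has size $k$. The transition is $\mathrm{Ber}(\frac12+\sigma\tau)$ on $\mathcal D$ and $F_0$ elsewhere. This gives at most $2B\le4^k$ $(k,K)$-systems on $s+a+2\le2k$ variables.

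**Training error.** Put $r=(1-2q)^{s-a}\ge1/2$. In every system,

$$\delta:=P(\mathcal D)=\frac{Lb\,q^ar}B,\qquad P(\mathcal D\cap\Delta)=\frac{\delta q^a}B=\frac{\delta^2}{Lb\,r}.$$

The transition differs from $F_0$ only on $\mathcal D\cap\Delta$. There $F_0=\mathrm{Ber}(\frac12)$ and the divergence is at most $4\tau^2$. Hence $\mathcal L(F_0)\le8\tau^2\delta^2/(Lb)$.

Choose $q$ so that

$$\delta^2=\frac{Lb\,\varepsilon}{8\tau^2},$$

which gives $\mathcal L(F_0)\le\varepsilon$. Such a $q$ exists by continuity. Indeed, $\delta\to0$ as $q\to0$, while at $q=1/(4k)$ we have $\delta^2\ge Lb\,(16k)^{-2k}/4\ge Lb\,\varepsilon/(4\tau^2)$.

**Part (i).** Corrupt each $X\in\mathcal D$ to its unique completion in $\Delta$. Given $X\in\mathcal D$, the result is uniform on $\mathcal D\cap\Delta$. Let $\ell_{\sigma,j}(g)$ be the fraction of this set on which $\rho(g,\mathrm{Ber}(\frac12+\sigma\tau))\ge\tau$. Then $\mathcal R_\tau(g)\ge\delta\,\ell_{\sigma,j}(g)$.

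For either sign, averaging the test distribution over $j$ gives the uniform distribution on $\Delta$. The two possible targets are at distance $2\tau$, so at each point $g$ is at distance at least $\tau$ from one of them. Therefore

$$\frac1{2B}\sum_{\sigma,j}\ell_{\sigma,j}(g)\ge\frac12\quad\text{for every }g.\tag{2}$$

Some system thus has

$$\mathcal R_\tau(g)\ge\frac\delta2\ge\frac1\tau\sqrt{\frac{\Lambda(k,K)\,\varepsilon}{432\,k}},$$

and $\sqrt{432}<21$.

**Part (ii).** The divergence of each system's sample law from the sample law under $F_0$ is at most $n\varepsilon=1/8$. Their total variation distance is therefore at most $1/4$.

Apply (2) to the learner's output on data from $F_0$, and take expectations. Since $0\le\ell_{\sigma,j}\le1$, some system has $\mathbb E\,\ell_{\sigma,j}(g)\ge1/4$ on its own data. Its expected robust error is at least $\delta/4$. The claim follows from $\varepsilon=1/(8n)$ and $42\sqrt8<120$. ∎

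### A.3 Proof of Thm. 2

We first show that flags remove conflicts between views on two fixed domains.

**Lemma 2.** Let $v,v'$ be compatible stable views with domains $W,W'$, and let $U=W\cap W'$. If neither is $U$-flagged, then $\rho(c(v),c(v'))<10t$.

*Proof.* Write $v=(u,\alpha_0)$ and $v'=(u,\beta_0)$. Let $\mathcal A$ and $\mathcal B$ be the sets of stable extensions of $u$ to $W$ and $W'$. Neither view is flagged, so $P(\mathcal A)>8\eta$ and $P(\mathcal B)>8\eta$.

Draw $\alpha$, $\beta$ and the remaining variables $\omega$ independently from their marginals, and put $Z=F(u,\alpha,\beta,\omega)$. For $\alpha\in\mathcal A$, define

$$m(\alpha)=\Pr_\beta[\rho(c(\alpha),c(\beta))\ge2t\mid\beta\in\mathcal B].$$

Given $\alpha\in\mathcal A$ and the event $\beta\in\mathcal B$, the probability that $\rho(Z,c(\alpha))\ge t$ is less than $\eta/P(\mathcal B)<1/8$. By the triangle inequality,

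$$\Pr[\rho(Z,c(\beta))\ge t\mid\alpha,\ \beta\in\mathcal B]\ge m(\alpha)-\tfrac18.$$

The left side is defined for all $\alpha$, and its mean is at most $\eta$ because each $c(\beta)$ is an $\eta$-label. Hence

$$\Pr[\alpha\in\mathcal A,\ m(\alpha)\ge\tfrac12]\le\tfrac83\eta\le3\eta.$$

If two elements of $\mathcal A$ both have $m<1/2$, then some $c(\beta)$ is at distance less than $2t$ from both labels. Their labels are therefore at distance less than $4t$. It follows that no element with $m<1/2$ is an outlier, so $P(\mathcal O)\le3\eta$.

All outliers are thus flagged, and so $\alpha_0$ is not an outlier. Consequently the set

$$\mathcal A_0=\{\alpha\in\mathcal A:\rho(c(\alpha),c(\alpha_0))<4t\}$$

has probability greater than $5\eta$. By symmetry, so does the corresponding set $\mathcal B_0$.

Condition on $(\alpha,\beta)\in\mathcal A_0\times\mathcal B_0$. Each of the events $\rho(Z,c(\alpha))\ge t$ and $\rho(Z,c(\beta))\ge t$ has probability at most $1/5$. At an outcome where neither occurs, the triangle inequality gives $\rho(c(\alpha_0),c(\beta_0))<4t+t+t+4t$. ∎

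**Lemma 3 (Consistency).** Compatible trusted views $v,v'$ satisfy $\rho(y(v),y(v'))<14t$.

*Proof.* Let their domains be $T,T'$ and put $a=|T\setminus T'|=|T'\setminus T|$. If $a=0$, the views coincide.

Suppose that the direct test is used for $a$. Lemma 2 applies with $U=T\cap T'$. Since $y(v)$ is an $\eta$-label, $\rho(y(v),c(v))<2t$, and likewise for $v'$. The claim follows.

Otherwise, condition the coloring on giving colors $0,1,2$ to $T\cap T'$, $T\setminus T'$ and $T'\setminus T$, respectively. This event has probability $\pi_a$. Using the same $X\sim P$, form the views

$$\bar v=X^v_{W_1},\qquad\bar v'=X^{v'}_{W_2}.$$

Their domains intersect in $U$. They are compatible because $U\cap T=U\cap T'=T\cap T'$.

By the coloring test and the symmetry of colors $1$ and $2$, each of $\bar v,\bar v'$ is $U$-flagged with conditional probability less than $1/4$. Moreover, $T\subseteq W_1$, so

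$$\mathbb E_X\,e(\bar v,y(v))=e(v,y(v))<\eta/4.$$

Thus $y(v)$ fails to be an $\eta$-label of $\bar v$ with probability less than $1/4$. The same holds for $y(v')$ and $\bar v'$.

Some outcome avoids all four failures. For that outcome, Lemma 2 gives $\rho(c(\bar v),c(\bar v'))<10t$. Also $\rho(y(v),c(\bar v))<2t$ and $\rho(y(v'),c(\bar v'))<2t$, which proves the claim. ∎

**Lemma 4 (True views are trusted).** Fix a $(k,K)$-system and let $p=\Pr[\rho(F(X),f(X))\ge t]$. For $X\in\mathcal D_z$, let $V$ be the view $X_{T_z}$. The probability that $X\in\mathcal D$ and that $V$ is untrusted or does not have $f(X)$ as an $(\eta/4)$-label is at most

$$4p/\eta+96\,k\,\Lambda(k,K)\,\eta.\tag{3}$$

*Proof.* For $X\in\mathcal D_z$, obtain $X'$ by keeping $X_{T_z}$ and redrawing the other variables. Membership in $\mathcal D_z$ depends only on $X_{T_z}$, and the contexts are disjoint. Hence every measurable $h\ge0$ satisfies

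$$\mathbb E[\mathbf 1_{\mathcal D}(X)h(X')]=\sum_z\mathbb E[\mathbf 1_{\mathcal D_z}(X)h(X)]\le\mathbb E\,h(X).\tag{4}$$

*Labels.* Since $f(X')=f(X)$, (4) gives $\mathbb E[\mathbf 1_{\mathcal D}\,e(V,f(X))]\le p$. By Markov's inequality, the label condition fails with probability at most $4p/\eta$.

*Direct tests.* There are at most $K\binom ka$ pairs $(T_z,U)$. By (1), the test for $a$ fails with probability at most $8\eta K\binom ka=8\eta\,w_a(k)$.

*Coloring tests.* Applying (4) and (1) to each fixed coloring gives $\mathbb E[\mathbf 1_{\mathcal D}\,\varphi_a(V)]\le8\eta$. The test therefore fails with probability at most $32\eta/\pi_a$.

To bound $\pi_a$, we use the estimate

$$\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}\ge\frac1{\sqrt{2N}}\qquad(0\le j\le N),$$

which follows from Cover and Thomas (2006, Lemma 17.5.1) and is trivial at the endpoints. Multiplying the cases $(N,j)=(k+a,a)$ and $(k,a)$ gives

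$$\binom{k+a}a\binom ka\pi_a\ge\frac1{\sqrt{4k}\sqrt{2k}}\ge\frac1{3k}.$$

So the test fails with probability at most $96k\eta\,w_a(k)$. Summing over $a$ proves (3). ∎

*Proof of Thm. 2.* Set

$$t=\frac\tau{16},\qquad p_0=\frac{128\,\varepsilon}{\tau^2},\qquad\eta=\sqrt{\frac{p_0}{24\,k\,\Lambda(k,K)}}.$$

If $p_0\ge1$, the claimed bound exceeds one and any parameters will do. We may therefore assume $p_0<1$, which gives $\eta<1/2$.

Suppose that $X\in\mathcal D$ avoids the failure event of Lemma 4, and let $\tilde X$ be any corruption of it. The trusted view $V$ agrees with $\tilde X$. Hence $g(\tilde X)=y(v')$ for a trusted view $v'$ that also agrees with $\tilde X$, and $v'$ is compatible with $V$. Since $f(\tilde X)=f(X)$, Lemma 3 gives

$$\rho(g(\tilde X),f(\tilde X))\le\rho(y(v'),y(V))+\rho(y(V),f(X))<14t+2t=\tau.$$

Thus $\mathcal R_\tau(g)$ is at most (3).

Pinsker's and Markov's inequalities give $p\le\varepsilon/(2t^2)=p_0$. Therefore

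$$\mathcal R_\tau(g)\le2\sqrt{384\,k\,\Lambda(k,K)\,p_0}\le\frac{450}\tau\sqrt{k\,\Lambda(k,K)\,\varepsilon}.\qquad∎$$

### A.4 Proof of Corollary 1

Let $H(F)=\mathbb E_X\int(\sqrt{F(X)}-\sqrt{f(X)})^2$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $F$ then has likelihood at least that of $f$ with probability at most $(1-H(F)/2)^n$.

A maximum likelihood model $\hat F$ therefore satisfies $\Pr[H(\hat F)\ge u]\le Me^{-nu/2}$. Integration gives $\mathbb E\,H(\hat F)\le2\log(eM)/n$.

Use the parameters of Thm. 2 with $\varepsilon=4\log(eM)/n$. Since $p\le H(\hat F)/t^2$, we have $\mathbb E\,p\le p_0$. The bound (3) on the robust error holds for every $\hat F$ and is affine in $p$. Taking its expectation proves the claim. ∎

## B Appendix for the Examples

### B.1 Proof of Thm. 3

By the central limit theorem, $P(\mathcal D^c)$ converges to a limit of at most $2\gamma/\sqrt{2\pi}<\gamma$. The output differs from the overall majority only if the $m$ variables outside $T$ have a sum of absolute value at least $\gamma\sqrt k$. By Hoeffding's inequality and $m\le2\sqrt k/\gamma$, this has probability at most

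$$2\exp\big(-\gamma^2k/(2m)\big)\le2\exp(-\gamma^3\sqrt k/4).$$

Under the stated bound on $n$, all training outputs therefore equal the overall majority with probability at least $1-\gamma$. A model trained on majority outputs is independent of $T$. It suffices to show that every fixed $g$ has error at least $1/2-\gamma$ on average over a uniform $T$.

For the corruption, draw $\theta$ uniformly from $[0,1]$ and redraw the variables outside $T$ independently, each equal to $+1$ with probability $\theta$. Each variable remains uniform. Their sum $Z$ is independent of $R$ and uniform on $\{-m,-m+2,\dots,m\}$, because

$$\int_0^1\binom mj\theta^j(1-\theta)^{m-j}\,d\theta=\frac1{m+1}.$$

With $T$ uniform and $(R,Z)$ given, permutation symmetry makes $\tilde X$ uniform among the vectors with sum $R+Z$. Hence the laws of $\tilde X$ given $R=r$ and given $R=-r$ are no farther apart than the laws of $Z+r$ and $Z-r$. This total variation distance is at most $|r|/(m+1)$.

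Every distribution on $\{-1,+1\}$ is at distance at least $1/2$ from one of the two point masses. For $|r|\ge\gamma\sqrt k$, the conditional errors given $R=r$ and $R=-r$ thus sum to at least $1-|r|/(m+1)$. Since $R$ is symmetric and $\mathbb E|R|\le\sqrt k$, the average error is at least

$$\frac12\Big(P(\mathcal D)-\frac{\sqrt k}{m+1}\Big)\ge\frac12-\gamma.\qquad∎$$

### B.2 Proof of Thm. 4

(i) Run one token from each lane. Once they meet, they stay together. Their outputs differ exactly on

$$\Delta=\{x:x_{i,0}\ne x_{i,1}\text{ for all }i\},$$

which has probability $2^{-k}$. The two sample laws are therefore within total variation distance $n2^{-k}$.

In either system, corrupt the unread bit of each layer to the complement of the bit that was read. The sequence of bits read is uniform, and it corresponds bijectively to the resulting point of $\Delta$. Both systems thus produce the uniform test distribution on $\Delta$, where their outputs are opposite. For every $g$, the two errors sum to at least one. The learner's two expected errors consequently sum to at least $1-n2^{-k}$.

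(ii) Use the labels of Sec. 3.3 with $t=\tau/2$ and $\eta=2^{-k-1}$. Consider two compatible views of size at most $k$, with any $\eta$-labels $y,y'$. Given either view, the other holds with probability at least $2^{-k}$. Given both, each of the events $\rho(F,y)\ge t$ and $\rho(F,y')\ge t$ therefore has probability less than $1/2$. It follows that $\rho(y,y')<2t=\tau$.

Let $g(x)=c(v)$ for the first stable view $v$ of size at most $k$ that agrees with $x$, and let $g(x)=F(x)$ if there is none. Whenever $f(X)$ is an $\eta$-label of the true view, the preceding paragraph shows that $\rho(g(\tilde X),f(\tilde X))<\tau$ for every corruption. By (4) and Markov's inequality, the probability that $X\in\mathcal D$ and this label condition fails is at most $\eta^{-1}\Pr[\rho(F(X),f(X))\ge t]$. ∎
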